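# A Lower Bound for Actor-Critic MPC with Descent Solvers: Expanding Systems on Which the Loss Guarantee Also Caps the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actor-critic model predictive control (AC4MPC) is known to cost at most $\varepsilon=2\gamma^{N+R}\delta/(1-\gamma)$ more than its actor. Here $\gamma$ is the discount factor, $N$ the horizon, $R$ the roll-out length, and $\delta$ the Bellman error of the critic. We construct systems on which a constant multiple of $\varepsilon$ also bounds the gain over the actor. The systems are expanding, and the actor rests at a bound of the input set. The solver may follow any continuous descent path in the inputs, starting from the shifted plan or the actor roll-out.

For a scalar example with $\gamma=0.99$, the closed-loop cost is within $1.15\,\varepsilon$ of the actor's cost for every horizon, roll-out length, bounded critic, and initial state. Gains and losses of $0.93\,\varepsilon$ both occur. The actor's mean cost is $50$, although gradient flow with a crude critic and $N=1$, $R=0$ achieves at most $4.5$.

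With a different constant, the bound extends to small nonlinear perturbations of linear systems of any dimension. This requires a simple dominant eigenvalue above $1/\gamma$, small inputs that push its mode in one direction, and a nonresonant trigonometric state cost.

**Index Terms:** model predictive control, reinforcement learning, performance limits, local optimization

## I. Introduction

In nonlinear model predictive control (MPC), a local solver improves an initial guess at each sampling instant. Reinforcement learning can supply both this guess and the terminal cost. The AC4MPC algorithm of Reiter et al. [1] optimizes $N$ inputs, appends $R$ steps of the actor, and evaluates the critic at the final state. Its closed-loop cost exceeds that of the actor by at most

$$
\varepsilon:=\frac{2\gamma^{N+R}\delta}{1-\gamma},\tag{1}
$$

even if the optimization problems are not solved globally [1, Cor. 4].

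The authors in [1] regard this bound as conservative. They recommend longer horizons for a poor actor and longer roll-outs for a poor critic. They also identify solver convergence with a nonlinear critic as the main practical bottleneck, and suggest training critics with better numerical properties. This raises the question of whether some choice of horizon, roll-out, and critic always lets a local solver improve a poor actor substantially while $\varepsilon$ is small.

For descent solvers, the answer is negative. On the systems constructed here, the true cost has walls at every scale around the actor's input sequence. A descent solver can cross a wall only if the error of its objective hides it. The errors accumulated in closed loop hide walls of height at most $\varepsilon$, and the region inside the first higher wall offers a gain of only $O(\varepsilon)$. Consequently, every way of driving (1) to zero also drives the gain to zero.

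### A. Related Work

Roll-outs and approximate terminal costs are surveyed in [2]. The authors in [3] construct terminal ingredients from a policy and prove that optimally solved MPC is no worse than that policy. In [4], one Newton step reduces the suboptimality of a policy roll-out to second order in the policy error, provided the roll-out is close to the MPC solution. The authors in [5] use finite deterministic instances to show that the factor two in a loss bound for exact one-step lookahead is sharp. These results do not limit the gain available to a local solver.

The closest work on the underlying mechanism is [6]. Its authors prove Hölder estimates for value functions when trajectories diverge faster than the discount decays, give examples attaining the exponent, and relate this roughness to failures of policy gradients. Exploding gradients in chaotic roll-outs are studied in [7], [8], and value functions with exponentially many linear pieces in [9]. The growth of multimodality with the horizon is documented in [10].

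The value function of our scalar example is a Weierstrass function [11], so its roughness is classical. Our contribution is to turn roughness into a two-sided closed-loop bound that is uniform over critics, horizons, initial states, and numbers of solver iterations. We use the cost bookkeeping of [1], a Fourier coefficient argument familiar from lacunary series [12], and the targeting idea of [13].

### B. Contribution

This paper establishes:

- a scalar system on which AC4MPC with any descent solver stays within $C\varepsilon$ of the actor's cost, where $C\to1$ as $\gamma\to1$ and the input bound tends to zero;
- matching examples for both gain and loss, and an undiscounted variant in which every trajectory converges exponentially;
- an extension to nonlinear systems of any dimension under Assumption 3 and a smallness condition;
- explicit controllers for the scalar system showing that the forgone gain is large, and that it can be recovered by using the roll-out only for evaluation.

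### C. Outline

Sect. II introduces the algorithm and the solver model. Sect. III proves the scalar bound and its sharpness. Sect. IV treats higher dimensions. Sect. V compares controllers on the scalar example, and Sect. VI discusses the scope of the results.

## II. Preliminaries

Consider a deterministic system $s_{j+1}=F(s_j,u_j)$ with $s_j\in\mathbb S$ and $u_j\in\mathbb U$, a bounded stage cost $c\ge0$, and $\gamma\in(0,1)$. Throughout, the actor is the constant policy $\hat\pi\equiv0\in\mathbb U$. The symbol $\pi$ without a hat denotes the number.

For an infinite input sequence $\mathbf v$ and $s_0=s$, define

$$
V_\infty(s,\mathbf v):=\sum_{k=0}^\infty\gamma^kc(s_k,v_k),\qquad J_{\hat\pi}(s):=V_\infty(s,\mathbf 0).
$$

### A. Actor-Critic Model Predictive Control

**Assumption 1 (Bellman error).** The critic $\hat J$ is bounded and satisfies

$$
|\hat J(s)-c(s,0)-\gamma\hat J(F(s,0))|\le\delta\qquad\forall s\in\mathbb S.
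$$

Let $N\ge1$, $R\ge0$, and $H:=N+R$. The objective for a plan $\mathbf u\in\mathbb U^N$ is

$$
V_N(s,\mathbf u):=\sum_{k=0}^{H-1}\gamma^kc(s_k,u_k)+\gamma^H\hat J(s_H),
$$

in which $u_k=0$ for $k\ge N$.

At time $j$, the controller selects a plan $\mathbf u^j$ and applies its first entry $u_j$. The shifted plan $\tilde{\mathbf u}^{j+1}$ is obtained by deleting this entry and appending zero. The actor roll-out is the plan $\mathbf 0$, and $\tilde{\mathbf u}^0=\mathbf 0$. AC4MPC imposes the acceptance condition

$$
V_N(s_j,\mathbf u^j)\le\min\{V_N(s_j,\tilde{\mathbf u}^j),\,V_N(s_j,\mathbf 0)\}.\tag{2}
$$

We write $\mathcal J(s)$ for the infinite-horizon discounted closed-loop cost from $s$.

### B. Descent Solvers

**Assumption 2 (Descent with tolerance $\eta\ge0$).** For every $j$, there is a continuous path $\mathbf u^j(\cdot):[0,1]\to\mathbb U^N$ that starts at $\tilde{\mathbf u}^j$ or at $\mathbf 0$, ends at the selected plan, and satisfies

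$$
V_N(s_j,\mathbf u^j(t'))\le V_N(s_j,\mathbf u^j(t))+\eta\qquad\text{for all }t\le t'.
$$

A *descent solver* is one with $\eta=0$. The assumption allows solving from both initial guesses and keeping either result. Constant paths are allowed, so it also covers the fallback to the actor in [1, Alg. 1].

Projected gradient flow is a descent solver. So is any method whose steps $d$ minimize $\nabla V_N^\top d+\frac12d^\top Md$ over convex input constraints, where $M\succeq0$ dominates the Hessian along the step. Indeed, optimality gives $\nabla V_N^\top d+d^\top Md\le0$, so the objective does not increase along the step. The number of iterations is unrestricted. For other methods with iterates in a convex $\mathbb U^N$, one may take $\eta$ to be the largest rise along the polygons through the iterates.

## III. A Two-Sided Performance Bound

### A. The Closed Loop as a Path

Call $j$ a *restart* if the path in Assumption 2 starts at $\mathbf 0$. The restarts $0=j_0<j_1<\cdots$ divide time into *runs*. If there are finitely many restarts, the last run is infinite. For $j$ in the run beginning at $j_i$, consider the sequences

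$$
\big(u_{j_i},\dots,u_{j-1},\ \mathbf u^j(t),\ 0,0,\dots\big),\qquad t\in[0,1].\tag{3}
$$

Shifting leaves such a sequence unchanged. Hence the sequences (3) join into one continuous curve starting at $\mathbf 0$, which we call the *curve of the run*.

The following lemma bounds how far the true cost can rise along this curve. Part (b) is the argument of [1] with an arbitrary comparison plan.

**Lemma 1 (Cost increase).** *Let Assumption 1 hold.*

*(a) Under Assumption 2, if $\mathbf v$ precedes $\mathbf v'$ on the curve of the run beginning at $j_i$, then*

$$
V_\infty(s_{j_i},\mathbf v')-V_\infty(s_{j_i},\mathbf v)\le\varepsilon_\eta:=\varepsilon+\frac{\eta}{1-\gamma}.
$$

*(b) Suppose (2) holds at all times and $V_N(s_j,\mathbf u^j)\le V_N(s_j,\mathbf u)$ for some time $j$ and plan $\mathbf u$. Then $\mathcal J(s_0)\le V_\infty(s_0,\mathbf v)+\varepsilon$, where $\mathbf v=(u_0,\dots,u_{j-1},\mathbf u,0,\dots)$.*

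*Proof.* The bounded function $E:=\hat J-J_{\hat\pi}$ satisfies $|E(s)-\gamma E(F(s,0))|\le\delta$. Therefore $|E|\le\delta/(1-\gamma)$. Define

$$
Y_j(\mathbf v):=V_\infty(s_0,\mathbf v)+\gamma^{j+H}E(s_{j+H}),
$$

where $s_{j+H}$ is generated by $\mathbf v$. For $\mathbf v=(u_0,\dots,u_{j-1},\mathbf u,0,\dots)$, this equals the cost incurred before time $j$ plus $\gamma^jV_N(s_j,\mathbf u)$. Since $v_{j+H}=0$, we have

$$
|Y_j(\mathbf v)-V_\infty(s_0,\mathbf v)|\le\gamma^j\frac\varepsilon2,\qquad
|Y_{j+1}(\mathbf v)-Y_j(\mathbf v)|\le(\gamma^j-\gamma^{j+1})\frac\varepsilon2.\tag{4}
$$

For (a), we may assume $j_i=0$ by time invariance. Let $\mathbf v$ and $\mathbf v'$ occur at times $j\le j'$. During the solve at time $k$, the value $Y_k$ rises by at most $\gamma^k\eta$. Adding these rises, the changes at the shifts, and the two endpoint errors gives

$$
V_\infty(s_0,\mathbf v')-V_\infty(s_0,\mathbf v)
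\le\frac{\eta}{1-\gamma}+(\gamma^j-\gamma^{j'})\frac\varepsilon2+(\gamma^j+\gamma^{j'})\frac\varepsilon2\le\varepsilon_\eta.
$$

For (b), let $\mathbf v^k=(u_0,\dots,u_{k-1},\mathbf u^k,0,\dots)$. By (2) and (4),

$$
Y_{k+1}(\mathbf v^{k+1})\le Y_{k+1}(\mathbf v^k)\le Y_k(\mathbf v^k)+(\gamma^k-\gamma^{k+1})\frac\varepsilon2.
$$

Since $V_N$ is bounded, $Y_k(\mathbf v^k)\to\mathcal J(s_0)$. Summing over $k\ge j$ and using $Y_j(\mathbf v^j)\le Y_j(\mathbf v)$ gives $\mathcal J(s_0)\le Y_j(\mathbf v)+\gamma^j\varepsilon/2$. The first inequality in (4) completes the proof. ∎

### B. Walls and Closed-Loop Performance

Consider the system

$$
\mathbb S=\mathbb R/\mathbb Z,\qquad F(s,u)=3s+u,\qquad\mathbb U=[0,\bar u],\qquad c(s)=\sin^2(\pi s),\tag{5}
$$

with $\gamma\in(1/3,1)$ and $\bar u\in(0,1/2)$. We compute with real representatives of the states. Define

$$
\theta:=\frac{\pi(1-\gamma)}{3\gamma-1},\qquad
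\kappa:=\frac{\cos(\pi\bar u)-\frac32\theta}{1-\gamma},\qquad
D(\mathbf v):=\sum_{k\ge0}3^{-k-1}v_k.
$$

Since $s_k=3^ks+\sum_{i<k}3^{k-1-i}v_i$, every trajectory satisfies

$$
0\le s_k-3^ks\le3^kD(\mathbf v),\qquad 0\le3^k\big(s+D(\mathbf v)\big)-s_k\le\frac{\bar u}2.\tag{6}
$$

Thus, the trajectory stays close to the actor's trajectory from $s+D(\mathbf v)$. The cost $c$ is $\pi$-Lipschitz, and

$$
\pi\sum_{k<m}\gamma^k3^{k-m}\le\frac{\theta\gamma^m}{1-\gamma}.\tag{7}
$$

**Lemma 2 (Walls).** *For every state $s$ of (5) and every integer $m\ge0$, there are $0\le d<d'<\frac32\,3^{-m}$ such that*

$$
V_\infty(s,\mathbf v')-V_\infty(s,\mathbf v)\ge\kappa\gamma^m
$$

*for all input sequences with $D(\mathbf v)=d$ and $D(\mathbf v')=d'$.*

*Proof.* Choose $d\in[0,3^{-m})$ with $3^m(s+d)\in\mathbb Z$, and let $d'=d+\frac12\,3^{-m}$.

For $k\ge m$, we have $3^k(s+d)\in\mathbb Z$ and $3^k(s+d')\in\mathbb Z+\frac12$. The second part of (6) gives

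$$
c(s_k')-c(s_k)\ge\cos^2(\pi\bar u/2)-\sin^2(\pi\bar u/2)=\cos(\pi\bar u).
$$

For $k<m$, the first part of (6) gives $|s_k'-s_k|\le\frac32\,3^{k-m}$. Summing over $k$ and applying (7) proves the claim. ∎

The walls constrain a single linear functional of the entire input sequence. Adding decision variables therefore provides no route around them.

**Theorem 3 (Two-sided performance).** *Consider (5) with $\kappa>0$, and let Assumptions 1 and 2 hold. Then, for all $N\ge1$, $R\ge0$, and $s\in\mathbb S$,*

$$
|\mathcal J(s)-J_{\hat\pi}(s)|\le C\,\frac{2\gamma^{N+R}\delta+\eta}{1-\gamma},\qquad
C:=\frac{1+\frac94\theta}{\gamma\big(\cos(\pi\bar u)-\frac32\theta\big)}.\tag{8}
$$

*Proof.* If $\varepsilon_\eta\ge\kappa$, the claim follows from $|\mathcal J-J_{\hat\pi}|\le1/(1-\gamma)\le C\kappa$. Otherwise, take any $m\ge0$ with $\kappa\gamma^m>\varepsilon_\eta$.

Apply Lemma 2 at the initial state of a run. Along the curve of the run, $D$ is continuous and starts at zero. If it reached $d'$, it would have taken the value $d$ earlier, and Lemma 2 would contradict Lemma 1(a). Hence $D<\frac32\,3^{-m}$ along the whole curve.

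All inputs are nonnegative, so the inputs applied during run $i$ satisfy

$$
\sum_{j\text{ in run }i}3^{-(j-j_i)-1}u_j\le\tfrac32\,3^{-m}.
$$

Since $j_i\ge i$, the complete closed-loop input sequence satisfies

$$
D(u_0,u_1,\dots)\le\tfrac32\,3^{-m}\sum_i3^{-j_i}\le\tfrac94\,3^{-m}.
$$

Using (6) and (7) before time $m$, and $0\le c\le1$ afterwards, we obtain

$$
|\mathcal J(s)-J_{\hat\pi}(s)|\le\frac{(1+\frac94\theta)\gamma^m}{1-\gamma}=C\kappa\gamma^{m+1}.
$$

If $\varepsilon_\eta>0$, choose the largest admissible $m$, for which $\kappa\gamma^{m+1}\le\varepsilon_\eta$. If $\varepsilon_\eta=0$, let $m\to\infty$. ∎

With an exact critic, a descent solver gains nothing. With any fixed critic, its gain tends to zero as $N+R$ grows. The theorem covers all bounded critics, so smoothing or rescaling the critic can restore a gain only at the price of a correspondingly large $\varepsilon$. For a solver that moves uphill, a gain of $G$ requires $\eta\ge(1-\gamma)(G/C-\varepsilon)$.

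### C. Sharpness

The constant $C$ tends to one as $\gamma\to1$ and $\bar u\to0$. The next result shows that this limit is optimal in both directions.

**Theorem 4 (Sharpness).** *Consider (5). Choose an integer $\ell\ge0$ such that*

$$
3^{-\ell}\le2\bar u,\qquad r:=\frac{\pi(3\gamma)^{-\ell}}{3\gamma-1}\le1.
$$

*Fix $N\ge1$, $R\ge0$, $\delta\in(0,1/2]$, and a sign. There are a continuous nonnegative critic, an initial state $s$, and a closed loop satisfying Assumption 1, Assumption 2 with $\eta=0$, and (2), for which*

$$
\pm\big(\mathcal J(s)-J_{\hat\pi}(s)\big)\ge\frac{\gamma^{\ell+1}}{1+r}\,\varepsilon.
$$

*Proof.* Let $m\ge1$ be the smallest integer with $\gamma^m(1+r)\le2\delta$. Then $\gamma^m>2\gamma\delta/(1+r)$. Define

$$
\hat J_\pm(s):=\sum_{k<m}\gamma^kc(3^ks)+\frac{\gamma^m}{2(1-\gamma)}\mp r\gamma^{m+\ell}\operatorname{dist}(3^{m+\ell}s,\mathbb Z).
$$

This function is nonnegative because $r\le1$. Its first two terms produce the Bellman residual $\gamma^m(\frac12-c(3^ms))$. The last term changes the residual by at most $r\gamma^m/2$. Hence Assumption 1 holds.

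Let $M=H+m+\ell$ and $s=3^{-M}x_0$, where $x_0=0$ for the upper sign and $x_0=-\frac12$ for the lower sign. At time zero, follow the path

$$
\big(3^{1-M}(x-x_0),0,\dots,0\big),\qquad x\in[x_0,x_0+\tfrac12].
$$

It is admissible because $3^{1-M}/2\le\bar u$. The predicted states are $s_k=3^{k-M}x$ for $k\ge1$. For either sign, the objective along the path is

$$
\text{const}+\sum_{k=1}^{M-\ell-1}\gamma^kc(3^{k-M}x)-r\gamma^Mx.
$$

The derivative of the sum is less than $\pi\gamma^M\sum_{i>\ell}(3\gamma)^{-i}=r\gamma^M$. Thus, the objective strictly decreases. At every later time, both initial guesses equal $\mathbf 0$, and we select this plan.

The trajectory with $x=0$ has zero stage cost for $k\ge1$. The trajectories with $x=\pm\frac12$ have stage cost one for $k\ge M$. The cost difference therefore has the stated sign, and its magnitude is at least

$$
\frac{\gamma^M}{1-\gamma}\ge\frac{\gamma^{\ell+1}}{1+r}\,\varepsilon.\qquad∎
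$$

Letting $\gamma\to1$ and then $\ell\to\infty$ shows that the factor two in (1) cannot be replaced by a smaller absolute constant, even for descent solvers on (5).

### D. An Undiscounted, Exponentially Stable Variant

Strict dissipativity and turnpike properties are suggested in [1] as routes to stronger guarantees. They do not remove the limit on the gain. For $z\in\mathbb C$, consider

$$
F(z,u)=\sqrt\rho\,e^{i\pi u}\frac{z^3}{|z|^2},\qquad c(z)=|z|^2+(\operatorname{Im}z)^2,\qquad u\in[0,\bar u],\tag{9}
$$

with $F(0,u)=0$ and discount factor one. The dynamics are Lipschitz, and the cost is a positive definite quadratic form in the state. Every input sequence gives $|z_k|^2=\rho^k|z_0|^2$.

**Corollary 5.** *Suppose $\gamma=\rho$ and $\bar u$ satisfy the conditions of Theorem 3, and let $C$ be the corresponding constant. For (9), let the critic be bounded in magnitude by a multiple of $|z|^2$, with undiscounted Bellman error at most $\delta|z|^2$. Under Assumption 2 with $\eta=0$, the undiscounted costs satisfy*

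$$
|\mathcal J(z)-J_{\hat\pi}(z)|\le C\,\frac{2\rho^{N+R}\delta}{1-\rho}\,|z|^2.
$$

*Proof.* For $z_0\ne0$, write $z_k=\rho^{k/2}|z_0|e^{i\pi s_k}$ with $s_{k+1}=3s_k+v_k$. The total cost is $|z_0|^2\big((1-\rho)^{-1}+V_\infty(s_0,\mathbf v)\big)$, where $V_\infty$ belongs to (5) with $\gamma=\rho$.

At time $k$, the Bellman error is at most $\rho^k\delta|z_0|^2$. Summing along the actor's trajectory bounds the critic error by $\rho^k\delta|z_0|^2/(1-\rho)$. Hence (4) and Lemma 1(a) hold after dividing by the squared norm of the initial state of the run. The proof of Theorem 3 now applies unchanged. ∎

## IV. Nonlinear Systems of Arbitrary Dimension

The obstruction requires neither a scalar state nor an integer expansion factor. Consider

$$
F(s,u)=As+Bu+g(s,u),\qquad\mathbb S=\mathbb R^{n_s},\qquad\mathbb U=[0,\bar u]^{n_u}.\tag{10}
$$

**Assumption 3 (Dominant mode).**

(a) The matrix $A$ has an algebraically simple eigenvalue $\lambda>1/\gamma$, and all other eigenvalues have modulus less than $\lambda$. Its right and left eigenvectors $\psi$ and $\xi$ satisfy $\xi^\top\psi=1$, and all entries of $\xi^\top B$ are positive.

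(b) The cost is bounded and Lipschitz on $\mathbb R^{n_s}\times[0,1]^{n_u}$. The function $\phi(s):=c(s,0)=\sum_{\omega\in\Omega}a_\omega e^{i\omega^\top s}$ is a trigonometric polynomial with nonzero coefficients.

(c) Some $\omega_0\in\Omega$ has $\nu:=\omega_0^\top\psi\ne0$, and no other $\omega\in\Omega$ has $\omega^\top\psi\in\{\lambda^k\nu:k\in\mathbb Z\}$.

The remaining modes may be unstable. The nonresonance condition (c) holds, for example, for $\phi(s)=\sin^2(w^\top s)$ whenever $w^\top\psi\ne0$.

**Theorem 6 (Two-sided performance in any dimension).** *Under Assumption 3, there are $\sigma_0\in(0,1]$ and $C'<\infty$, depending only on $A$, $B$, $c$, and $\gamma$, with the following property. Suppose $\bar u$, $\sup|g|$, and the Lipschitz constant of $g$ are at most $\sigma_0$. If Assumptions 1 and 2 hold for (10), then*

$$
|\mathcal J(s)-J_{\hat\pi}(s)|\le C'\big(\gamma^{N+R}\delta+\eta\big)
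$$

*for all $N\ge1$, $R\ge0$, and $s\in\mathbb S$.*

The proof uses the following property of $W(x):=\sum_{k\ge0}\gamma^k\phi(A^kx)$, which is established in the Appendix. We write $a:=|a_{\omega_0}|$.

**Lemma 7 (Steep rise).** *Let Assumption 3 hold, let $n\ge0$ be an integer, and set $h:=\pi/(|\nu|\lambda^n)$. There is $L_0$ such that, for every $x$, some $t\in[0,L_0]$ satisfies*

$$
W(x+(t+h)\psi)-W(x+t\psi)\ge a\gamma^n.
$$

*Proof of Theorem 6.*

*Step 1: Norms and constants.* Choose $\mu<\lambda_2<\lambda_1<\lambda$, with $\mu$ larger than $1/\gamma$ and the moduli of the other eigenvalues. Let $\Pi=I-\psi\xi^\top$. Choose a norm on $\ker\xi^\top$ with $\|Az\|\le\mu\|z\|$. Scale it so that $\|\Pi Bu\|\le\frac12\xi^\top Bu$ for $u\ge0$. We use the norms

$$
|z|:=|\xi^\top z|+\|\Pi z\|,\qquad|u|:=\sum_i(\xi^\top B)_i|u_i|.
$$

Let $\sigma$ bound $\max_{\mathbb U}|u|$, $\sup|g|$, and the Lipschitz constant of $g$ in these norms. By equivalence of norms, it suffices to treat sufficiently small $\sigma$.

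Set $K:=\operatorname{Lip}(\phi)/(\gamma\lambda-1)$. Since $\gamma\lambda>1$, we can fix $n$ in Lemma 7 such that $Kh\le a\gamma^n/2$. Let $L:=L_0+h$ and $\kappa':=a\gamma^n/4$. Below, the constants in $O(\cdot)$ depend only on $A$, $B$, $c$, and $\gamma$.

*Step 2: Monotonicity.* Consider two trajectories from the same state, with inputs $\mathbf v\ge\mathbf v'$ entrywise. Write $\Delta_k=s_k-s_k'$, $p_k=\xi^\top\Delta_k$, and $d_k=|v_k-v_k'|$. If $\|\Pi\Delta_k\|\le p_k$, the two values of $g$ differ by at most $\sigma(2p_k+d_k)$. Hence

$$
\begin{aligned}
p_{k+1}&\ge(\lambda-2\sigma)p_k+(1-\sigma)d_k,\\
\|\Pi\Delta_{k+1}\|&\le(\mu+2\sigma)p_k+(\tfrac12+\sigma)d_k.
\end{aligned}
$$

Take $\sigma\le\frac14$ so small that $\mu+2\sigma\le\lambda_1\le\lambda-2\sigma$. Induction from $\Delta_0=0$ gives

$$
\|\Pi\Delta_k\|\le p_k,\qquad p_{k+1}\ge\lambda_1p_k+\tfrac34d_k.\tag{11}
$$

From now on, let $\hat s_k$ be the actor's trajectory, $\Delta_k=s_k-\hat s_k$, and $P_m(\mathbf v):=\xi^\top\Delta_m$. The function $P_m$ is continuous, depends only on the first $m$ inputs, and vanishes at $\mathbf 0$. By (11), it is nondecreasing in every input.

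If $P_m(\mathbf v)\le L$, then (11) gives $|\Delta_k|+|v_k|=O(\lambda_1^{k-m})$ for $k<m$. Since $\gamma\lambda_1>1$ and $c$ is bounded and Lipschitz,

$$
P_m(\mathbf v)\le L\quad\Longrightarrow\quad|V_\infty(s,\mathbf v)-J_{\hat\pi}(s)|=O(\gamma^m).\tag{12}
$$

*Step 3: Reduction to one coordinate.* Suppose $P_m(\mathbf v)=t\le L$, and let $w_k:=\Delta_{k+1}-A\Delta_k$. For $k<m$, the quantity $|w_k|+|v_k|$ is both $O(\sigma)$ and $O(\lambda_1^{k-m})$. Define $\alpha\in(0,1)$ by $\lambda_1^{1-\alpha}=\lambda_2$. A weighted geometric mean of the two bounds gives

$$
|w_k|+|v_k|=O(\sigma^\alpha\lambda_2^{k-m}).
$$

For $k\le m$, variation of constants yields

$$
\Delta_k-\lambda^{k-m}t\psi
=\sum_{i<k}A^{k-1-i}\Pi w_i-\sum_{i=k}^{m-1}\lambda^{k-1-i}(\xi^\top w_i)\psi
=O(\sigma^\alpha\lambda_2^{k-m}),\tag{13}
$$

where the last step uses $\mu<\lambda_2<\lambda$. Since $\gamma\lambda_2>1$, it follows that

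$$
\sum_{k<m}\gamma^{k-m}c(s_k,v_k)=G(t)+O(\sigma^\alpha),\qquad
G(t):=\sum_{k<m}\gamma^{k-m}\phi(\hat s_k+\lambda^{k-m}t\psi).
$$

The function $G$ is $K$-Lipschitz.

For the remaining stages, (13) gives $s_m=\hat s_m+t\psi+O(\sigma^\alpha)$, and $s_{k+1}-As_k=O(\sigma)$ for all $k$. For each fixed $i$, therefore,

$$
c(s_{m+i},v_{m+i})-\phi\big(A^i(\hat s_m+t\psi)\big)\to0\qquad\text{as }\sigma\to0.
$$

This convergence is uniform in $s$, $m$, $g$, and all $\mathbf v$ with $P_m(\mathbf v)\le L$. The differences are bounded, so their discounted sum also tends to zero uniformly. Thus,

$$
\gamma^{-m}V_\infty(s,\mathbf v)=G(t)+W(\hat s_m+t\psi)+o(1).\tag{14}
$$

Fix $\sigma$ small enough that the error in (14) is at most $a\gamma^n/8$.

*Step 4: Walls.* Apply Lemma 7 with $x=\hat s_m$. It provides $t\in[0,L_0]$ such that $P_m(\mathbf v)=t$ and $P_m(\mathbf v')=t+h$ imply

$$
V_\infty(s,\mathbf v')-V_\infty(s,\mathbf v)
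\ge\gamma^m\big(a\gamma^n-Kh-a\gamma^n/4\big)\ge\kappa'\gamma^m.\tag{15}
$$

*Step 5: Closed loop.* If $\varepsilon_\eta\ge\kappa'$, boundedness of $c$ proves the theorem. Otherwise, take $m$ with $\kappa'\gamma^m>\varepsilon_\eta$. By (15), Lemma 1(a), and the intermediate value theorem, $P_m<L$ along the curve of every run. Here $P_m$ is computed from the initial state of that run.

Let $\mathbf v^{(i)}$ consist of the inputs applied during run $i$, followed by zeros if the run is finite. Its first $m$ entries are bounded above by those of a point on the curve. Hence $P_m(\mathbf v^{(i)})\le L$. Telescoping over the runs and applying (12) gives

$$
\mathcal J(s)-J_{\hat\pi}(s)
=\sum_i\gamma^{j_i}\Big(V_\infty(s_{j_i},\mathbf v^{(i)})-J_{\hat\pi}(s_{j_i})\Big)=O(\gamma^m).
$$

For $\varepsilon_\eta>0$, the largest admissible $m$ satisfies $\gamma^m\le\varepsilon_\eta/(\gamma\kappa')$. For $\varepsilon_\eta=0$, let $m\to\infty$. ∎

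## V. An Illustrative Example

A limit on the gain matters only if a large gain is available. We therefore compare several controllers for (5) with $\gamma=0.99$ and $\bar u=1/9$. Means refer to a uniformly distributed initial state.

For these parameters, $C<1.15$. Theorem 4 with $\ell=4$ gives gains and losses above $0.93\,\varepsilon$. The map $s\mapsto3s$ preserves the uniform distribution, so the actor's mean cost is $1/(2(1-\gamma))=50$.

Let $\chi(s)$ be the limit of the projected gradient flow for $u\mapsto\sin^2(9\pi(3s+u))$ on $[0,1/9]$, started at $u=0$.

**Proposition 8 (Available gain).** *For these parameters, the following hold.*

*(a) For any $N$, $R$, and continuous critic satisfying Assumption 1, global minimization of $V_N$ gives $\mathcal J(s)\le3+\varepsilon$.*

*(b) With $N=1$, $R=0$, and $\hat J(s)=\sin^2(9\pi s)$, projected gradient flow gives mean cost at most $4.5$.*

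*(c) Let $N=1$, with any $R$ and any critic satisfying Assumption 1. Select whichever of $\chi(s_j)$ and $0$ has the lower value of $V_1$. Then $\mathcal J\le J_{\hat\pi}+\varepsilon$, and the mean cost is at most $4.5+\varepsilon$.*

*Proof.* Some $u\in[0,1/9]$ places $3s+u$ in $\frac19\mathbb Z$. Two actor steps later, the state is zero. This input sequence costs at most three, so (a) follows from Lemma 1(b).

Let $x$ be the fractional part of $27s$. If $x\le\frac12$, then $\chi(s)=0$. Otherwise, $\chi(s)=(1-x)/9$, which places the next state in $\frac19\mathbb Z$, where $\chi$ vanishes. Let $\tau$ be the first time the second case occurs along the actor's trajectory. The feedback $\chi$ then costs at most $\tau+3$.

A subset of $[0,\frac12]$ has three preimages under tripling, each with one third of its measure. Two lie in $[0,\frac12]$ and the third lies outside. Hence $\Pr(\tau\ge k)=\frac12(\frac23)^{k-1}$ for $k\ge1$, and $\mathbb E\tau=\frac32$. The controller in (b) is exactly $\chi$, which proves (b).

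In (c), condition (2) holds because both initial guesses are zero. Before time $\tau$, both candidates are zero as well. Apply Lemma 1(b) at time zero with the plan $0$, and at time $\tau$ with the plan $\chi(s_\tau)$. ∎

| Controller | Mean closed-loop cost |
|---|---|
| Actor | $50$ |
| Any descent solver on $V_N$ | at least $50-1.15\,\varepsilon$ |
| Global solver on $V_N$ | at most $3+\varepsilon$ |
| Gradient flow, crude critic, $N=1$, $R=0$ | at most $4.5$ |
| Gradient flow on the crude critic, selection by $V_1$ | at most $4.5+\varepsilon$ |

The crude critic satisfies Assumption 1 with $\delta=2$. With this same critic, letting $N+R\to\infty$ drives the mean cost of every descent solver to $50$. A longer horizon or roll-out can therefore increase the cost more than tenfold while improving the guarantee (1).

## VI. Conclusion, Discussion, and Outlook

On the systems studied here, the quantity that bounds the loss of AC4MPC also bounds the gain of every descent solver. For the scalar system, the constant is asymptotically exact. No choice of horizon, roll-out length, or critic gives both a small $\varepsilon$ and a large gain.

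Two hypotheses cannot simply be dropped.

- **Expansion faster than discounting.** For (5) with $\gamma<1/3$, the function $J_{\hat\pi}$ is continuously differentiable, periodic, and nonconstant. With the exact critic, increasing the first input slightly is a descent with positive gain wherever $J_{\hat\pi}'(3s)<0$, although $\varepsilon=0$.
- **One-sided inputs for $N\ge2$.** If $\mathbb U=[-\bar u,\bar u]$, the plan $(t,-3t,0,\dots)$ changes only $s_1$. With the exact critic, it gives a descent with positive gain wherever $c'(3s)\ne0$. For $N=1$, Theorem 3 does extend to this input set. Every time is then a restart, and Lemma 2 together with its reflection under $s\mapsto-s$ bounds $|u_j|/3$ by $\frac32\,3^{-m}$.

The bounds do not cover multiple-shooting iterates with open gaps. They are weak for sampling methods or long steps that make $\eta$ large. We also make no claim that this mechanism caused the convergence problems reported in [1].

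Proposition 8(c) supports a design already present in [1, Alg. 2], where the solver uses the critic alone and the additional roll-out enters only the evaluation. In our example, separating the search objective from the selection objective retains the guarantee and recovers most of the available gain. It remains open how much such a separation can recover in general, and whether a comparable limit holds for multiple shooting.

## References

[1] R. Reiter, A. Ghezzi, K. Baumgärtner, J. Hoffmann, R. D. McAllister, and M. Diehl, "AC4MPC: Actor-critic reinforcement learning for nonlinear model predictive control," arXiv:2406.03995, 2024.

[2] D. P. Bertsekas, "Dynamic programming and suboptimal control: A survey from ADP to MPC," *European Journal of Control*, vol. 11, 2005.

[3] S. Msaad and R. D. McAllister, "Policy-guided model predictive control," arXiv:2612.10043, 2026.

[4] A. Ghezzi, R. Reiter, K. Baumgärtner, A. Bemporad, and M. Diehl, "Rollout then optimize: A one-step Newton refinement of learned policies for nonlinear model predictive control," arXiv:2504.02710.

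[5] A. Hansson and B. Wahlberg, "Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems," arXiv:2605.22965, 2026.

[6] T. Wang, S. Herbert, and S. Gao, "Fractal landscapes in policy optimization," *NeurIPS*, 2023.

[7] P. Parmas, C. E. Rasmussen, J. Peters, and K. Doya, "PIPPS: Flexible model-based policy search robust to the curse of chaos," *ICML*, 2018.

[8] L. Metz, C. D. Freeman, S. S. Schoenholz, and T. Kachman, "Gradients are not all you need," arXiv:2111.05803, 2021.

[9] K. Dong, Y. Luo, T. Yu, C. Finn, and T. Ma, "On the expressivity of neural networks for deep reinforcement learning," *ICML*, 2020.

[10] P. Hämäläinen, J. Toikka, A. Babadi, and C. K. Liu, "Visualizing movement control optimization landscapes," arXiv:1909.07869, 2019.

[11] G. H. Hardy, "Weierstrass's non-differentiable function," *Transactions of the American Mathematical Society*, vol. 17, 1916.

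[12] J.-P. Kahane, "Lacunary Taylor and Fourier series," *Bulletin of the American Mathematical Society*, vol. 70, 1964.

[13] T. Shinbrot, E. Ott, C. Grebogi, and J. A. Yorke, "Using chaos to direct trajectories to targets," *Physical Review Letters*, vol. 65, 1990.

## Appendix: Proof of Lemma 7

For fixed $x$, write

$$
f(t):=W(x+t\psi)=\sum_{k\ge0}\sum_{\omega\in\Omega}\gamma^ka_\omega e^{i\omega^\top A^kx}\,e^{i\lambda^k(\omega^\top\psi)t}.
$$

The frequencies and the moduli of the coefficients do not depend on $x$, and the moduli are summable. By Assumption 3(c), the frequency $\nu_n:=\lambda^n\nu$ occurs only for $(k,\omega)=(n,\omega_0)$.

The real function $q(t):=f(t+h)-f(t)$ has no constant term. Since $e^{i\nu_nh}=-1$, its coefficient at $\nu_n$ equals $2a\gamma^ne^{i\varphi}$ for some phase $\varphi$. Its coefficient at $-\nu_n$ is the complex conjugate.

Let $w(t):=1+\cos(\nu_nt+\varphi)\ge0$. For $y\ne0$, the mean of $e^{iyt}$ over $[0,L_0]$ has modulus at most $\min\{1,2/(|y|L_0)\}$. Termwise integration and dominated convergence therefore give

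$$
\frac1{L_0}\int_0^{L_0}q(t)w(t)\,dt\to2a\gamma^n,\qquad
\frac1{L_0}\int_0^{L_0}w(t)\,dt\to1
$$

as $L_0\to\infty$, uniformly in $x$. For sufficiently large $L_0$, the $w$-weighted mean of $q$ exceeds $a\gamma^n$ for every $x$. Hence $q(t)\ge a\gamma^n$ for some $t\in[0,L_0]$. ∎
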